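# Sharp Thresholds for Relaxing the Acceptance Condition of a Nonmonotone Filter Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone filter trust region method of Jin (2013) uses a constant $\xi_0>0$ to cap the reduction required of the objective. We ask whether $\xi_0$ can be zero or negative; $\xi_0=-\infty$ deletes the reduction test. We consider $C^3$ problems with $n$ variables and $m<n$ equality constraints, solve the subproblems exactly, and add a funnel safeguard that makes the method well defined. Assume bounded iterates, bounded model matrices and a Jacobian of full rank. For $\xi_0=0$, global convergence holds for almost every problem if and only if $m\ge n/2$. For $-\infty\le\xi_0<0$, it holds for almost every problem if and only if $m\ge n/2+1$. When these inequalities hold and the matrices are uniformly positive definite, the whole sequence converges to a KKT point, again for almost every problem. When they fail, every problem in an open set admits a run with no KKT cluster point.

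## 1. Introduction

This paper concerns the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are three times continuously differentiable and $1\le m<n$.

The filter of Fletcher and Leyffer [1] drives the iterates toward feasibility. To obtain optimality, convergence proofs add a second test: when a switching condition holds, $f$ must fall by a fraction of the predicted reduction. Such a test appears in trust region and line search filter methods [2, 3], in the nonmonotone method of Ulbrich and Ulbrich [4], and in funnel methods [5, 6]. Methods that accept steps without it control them in another way. Powell [7] accepts any decrease but uses the predicted reduction to update the radius. Audet and Dennis [8] keep the iterates on a mesh. Gratton and Toint [9] never evaluate $f$ and use AdaGrad step sizes.

Building on Su and Pu [10], Jin [11] relaxed the test to

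$$\mathrm{rared}_k^f\ge\rho\min\{\mathrm{pred}_k^f,\ \mathrm{pred}_k^c+\xi_0\},\tag{2}$$

with a small $\xi_0>0$ (the notation is recalled in Section 2). It is natural to ask how far this relaxation can go. If $\xi_0=0$, then at a feasible point (2) asks only that $f$ not exceed its reference value. If $\xi_0<0$, it allows an increase, and if $\xi_0=-\infty$, it is void.

We answer the question for the method of [11] with one part of its filter repaired (Remark 3). Under assumptions (A$_1$)–(A$_4$) below, the results are as follows.

- (i) For $\xi_0=0$ and $2m\ge n$, almost every problem has the property that every infinite run has a KKT cluster point.
- (ii) For $\xi_0<0$ and $2m\ge n+2$, the same is true.
- (iii) In both cases the whole sequence converges if the model matrices are uniformly positive definite.
- (iv) Both thresholds are sharp. For every smaller $m$ there is an open set of problems admitting runs with no KKT cluster point, even with uniformly positive definite matrices.

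Thus deleting the test costs exactly one more constraint than setting $\xi_0=0$. We know of no earlier result in which the need for a sufficient reduction test is decided by the number of constraints.

The transversality tools are classical. Generic properties of nonlinear programs were studied by Spingarn and Rockafellar [12], and Ghomi [13] studied the codimension needed to keep tangent spaces from intersecting. Our index argument adapts that of Smale [14] for gradient flows to flows interrupted by jumps. The use of only the easy case of Sard's theorem follows an idea of Gromov; see [15].

Section 2 gives the preliminaries and Section 3 states the algorithm. Global convergence is proved in Section 4, and the counterexamples occupy the last section.

## 2. Preliminaries

Write $g=\nabla f$, $A=\nabla c\in R^{n\times m}$, $h=\|c\|^2$ and $r=n-m$. Norms are Euclidean, and a subscript $k$ denotes evaluation at $x_k$. Where $A(x)$ has rank $m$, let $\hat g(x)$ be the orthogonal projection of $g(x)$ onto $\ker A(x)^T$. The KKT conditions are $c=0$, $\hat g=0$. Where $\hat g\ne0$, put $V=-\hat g/\|\hat g\|$.

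### 2.1. The Composite Step

Given a radius $\Delta$ and a symmetric matrix $H_k$, let $q_k(d)=g_k^Td+\frac12d^TH_kd$. The trial step is $d=d^n+d^t$, where $d^n$ is the solution of least norm of

$$\min\ \|c_k+A_k^Td^n\|^2\quad\text{s.t.}\quad\|d^n\|\le\Delta,\tag{3}$$

and $d^t$ is a global solution of

$$\min\ q_k(d^n+d^t)\quad\text{s.t.}\quad A_k^Td^t=0,\quad\|d^t\|\le\Delta.\tag{4}$$

Note that $d^n$ lies in the range of $A_k$. We use the Cauchy decrease estimate.

**Lemma 1** (see [7]). *The minimum of $\chi^Tt+\frac12t^THt$ over $\|t\|\le\Delta$ is at most $-\frac12\|\chi\|\min\{\Delta,\|\chi\|/\|H\|\}$.*

### 2.2. The Reductions

Fix an integer $M\ge1$ and $\lambda\in(0,1/M]$. The reference value is

$$R_k=\max\Big\{f_k,\ \sum_{j=0}^{\min\{k,M-1\}}\lambda_{kj}f_{k-j}\Big\},\qquad\lambda_{kj}\ge\lambda,\quad\sum_j\lambda_{kj}=1.$$

For a trial step $d$, set

$$\mathrm{pred}_k^f=-q_k(d),\qquad\mathrm{pred}_k^c=h_k-\|c_k+A_k^Td\|^2,$$

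$$\mathrm{ared}_k^f=f_k-f(x_k+d),\qquad\mathrm{rared}_k^f=R_k-f(x_k+d)\ge\mathrm{ared}_k^f.$$

### 2.3. The Nonmonotone Filter

We maintain a positive bound $\theta_k\ge h_k$. A trial point $x=x_k+d$ is *acceptable to the filter* if $h(x)\le\theta_k$ and at least one of the following holds:

$$h(x)\le\max\{\beta\theta_k,\ h_k-\rho\,\mathrm{pred}_k^c\},\tag{5}$$

$$f(x)\le R_k-\gamma h(x).\tag{6}$$

### 2.4. Tangent Chords and Chains

Let $\mathcal M$ be the set of feasible points at which $A$ has rank $m$, and let $\mathcal M^\circ=\{x\in\mathcal M:\hat g(x)\ne0\}$. Let $\varphi_t$ be the flow of $\dot x=-\hat g(x)$. It preserves $c$, and on $\mathcal M$ it is the gradient flow of $f$.

A *tangent chord* is a pair $(p,p')\in\mathcal M^\circ\times\mathcal M$ with $p\ne p'$ and

$$A(p)^T(p'-p)=0.\tag{7}$$

A *chain* is a finite or infinite sequence of tangent chords $(p_j,p_j')$ such that $p_{j+1}=\varphi_{t_j}(p_j')$ for some $t_j\ge0$. It is a *level chain* if $p_{j+1}=p_j'$ and $f(p_{j+1})=f(p_j)$ for all $j$.

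These objects explain the thresholds. Each link of a level chain adds $n$ unknowns and $2m+1$ equations. Each link of a general chain adds $n+1$ unknowns and $2m$ equations.

### 2.5. Almost Every Problem

Given a $C^3$ pair $(f^0,c^0)$, consider

$$(f,c)(x)=(f^0,c^0)(x)+\sum_Ja_J\frac{x^J}{J!},\tag{8}$$

where $J$ runs over all multi-indices and the $a_J$ are independent and uniform on $[-1,1]^{1+m}$. A property holds for *almost every problem* if, for every $(f^0,c^0)$, it holds with probability one. This is a form of prevalence [16].

On a compact set, the perturbation in (8) is arbitrarily small in $C^3$ with positive probability. Hence such a property cannot fail on a nonempty open set of problems.

## 3. Description of the Algorithm

**Algorithm 2.**

*Step 0.* Choose $\beta,\rho\in(0,1)$, $\gamma,\eta,\Delta_{\min}>0$, $0<\gamma_0<\gamma_1<1$ and $\xi_0\in[-\infty,\infty)$. Choose $x_0$ and a positive $\theta_0\ge h_0$. Set $k=0$.

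*Step 1.* Stop if $x_k$ is a KKT point. Otherwise choose a symmetric $H_k$ and a radius $\Delta\ge\Delta_{\min}$.

*Step 2.* Compute $d$ from (3) and (4).

*Step 3.* If $x_k+d$ is not acceptable to the filter, go to Step 5.

*Step 4.* If $\mathrm{pred}_k^f\ge\eta\,\mathrm{pred}_k^c$ and (2) fails, go to Step 5. Otherwise go to Step 6.

*Step 5.* Replace $\Delta$ by a number in $[\gamma_0\Delta,\gamma_1\Delta]$ and return to Step 2.

*Step 6.* Set $d_k=d$, $\Delta_k=\Delta$ and $x_{k+1}=x_k+d_k$. If (6) holds, the iteration is of *$f$-type* and $\theta_{k+1}=\theta_k$. Otherwise it is of *$h$-type* and $\theta_{k+1}=\max\{\beta\theta_k,h_{k+1}\}$. Increase $k$ and return to Step 1.

**Remark 3.** The subproblems, the tests (2) and (6), and the lower bound on the first radius come from [11]. In place of (5) and $\theta_k$, that paper compares $h(x)$ with $\beta$ times the largest of some stored violations, initially $h_0$. Its inner loop can then be infinite.

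For example, take $f(x)=-x_1$, $c(x)=x_1$ and the starting point $(100,0)$, with the values $\beta=0.98$ and $\Delta_0=1$ used in [11]. Every trial point increases $f$ and has $h\ge99^2>\beta h_0$. We therefore use a funnel bound in the manner of [5]. As in [11], there is no restoration phase.

**Remark 4.** A *run* is a sequence generated with any admissible choices of the starting point, matrices, radii and weights. The exceptional sets of problems below do not depend on these choices.

## 4. Global Convergence of the Algorithm

We consider runs satisfying the following assumptions.

(A$_1$) The functions $f$ and $c$ are $C^3$ on $R^n$.

(A$_2$) The iterates lie in a compact set $X$.

(A$_3$) The sequence $\{H_k\}$ is bounded.

(A$_4$) $A(x)$ has rank $m$ for all $x\in X$.

For convergence of the whole sequence we also use the following.

(A$_5$) There is $\alpha_0>0$ with $H_k\succeq\alpha_0I$ for all $k$.

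The letters $\alpha$ and $C$ denote positive constants independent of $k$ and $\Delta$. They may change from line to line.

**Lemma 5.** *Every trial step satisfies $\|d^n\|\le C\|c_k\|$, and $c_k+A_k^Td=0$ if $\Delta\ge C\|c_k\|$. Moreover,*

$$\mathrm{pred}_k^c\ge\alpha\|c_k\|\min\{\|c_k\|,\Delta\},\tag{9}$$

$$\mathrm{pred}_k^f\ge\alpha\|\hat g_k\|\min\{\|\hat g_k\|,\Delta\}-C\|c_k\|.\tag{10}$$

*If $\Delta\le1$ or the step is accepted, then*

$$|\mathrm{ared}_k^f-\mathrm{pred}_k^f|+\|c(x_k+d)-c_k-A_k^Td\|\le C\|d\|^2.\tag{11}$$

*Proof.* The Newton step $-A_k(A_k^TA_k)^{-1}c_k$ has norm at most $C\|c_k\|$. It equals $d^n$ if it lies in the trust region, and otherwise it is longer than $d^n$. Scaling it into the trust region gives (9).

Next, $|q_k(d^n)|\le C\|c_k\|$, and the projected gradient of $q_k$ at $d^n$ differs from $\hat g_k$ by at most $C\|c_k\|$. The function $s\mapsto s\min\{s,\Delta\}$ is Lipschitz on bounded subsets of $[0,\infty)$, uniformly in $\Delta$. So Lemma 1 gives (10). Finally, (11) is Taylor's theorem. □

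**Lemma 6.** *(a) There is $\delta_0>0$ such that the trial step is accepted whenever $\Delta\le\delta_0\|c_k\|$.*

*(b) Let $\epsilon>0$. For every sufficiently small $\delta>0$, the conditions $\|\hat g_k\|\ge\epsilon$, $\Delta\le\delta$ and $\|c_k\|\le\delta\Delta$ imply*

$$\|d-\Delta V_k\|\le C_\epsilon(\Delta^2+\|c_k\|),\qquad h(x_k+d)\le C\Delta^4,\tag{12}$$

$$\mathrm{ared}_k^f\ge\max\{\epsilon\Delta/2,\ \rho\,\mathrm{pred}_k^f,\ \gamma h(x_k+d)\},\tag{13}$$

*with constants independent of $\delta$. Such a step is accepted if $C\Delta^4\le\theta_k$.*

*In particular, every inner loop is finite.*

*Proof.* (a) For small $\delta_0$, (9) gives $\mathrm{pred}_k^c\ge\alpha\Delta^2/\delta_0$. By (11), the errors in the predicted values of $h$ and $f$ are at most $C\Delta^2$. For small $\delta_0$ they are therefore at most $(1-\rho)\min\{1,\eta\}\mathrm{pred}_k^c$. Hence $h(x_k+d)\le h_k-\rho\,\mathrm{pred}_k^c\le\theta_k$. If $\mathrm{pred}_k^f\ge\eta\,\mathrm{pred}_k^c$, then also $\mathrm{ared}_k^f\ge\rho\,\mathrm{pred}_k^f$, which implies (2).

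(b) For small $\delta$ we have $c_k+A_k^Td=0$, so (11) gives the bound on $h$. The projected gradient of $q_k$ at $d$ is $\hat g_k+O(\Delta)\ne0$. By the optimality conditions of (4), $d^t$ has length $\Delta$ and points opposite to this vector. This proves (12). Both $\mathrm{ared}_k^f$ and $\mathrm{pred}_k^f$ then equal $\Delta(\|\hat g_k\|+O(\delta))$, which gives (13), and hence (2) and (6).

The inner loop is finite by (a) if $c_k\ne0$, and by (b) if $c_k=0$. □

From now on the run is infinite. The next lemma is a variant of the averaging arguments in [4, 11].

**Lemma 7.** *Suppose that $f_{k+1}\le R_k+e_k$ for all large $k$, where $e_k\ge0$ and $\sum e_k<\infty$. Then $\{f_k\}$ converges, and hence $R_k-f_{k+1}\to0$.*

*Proof.* Replacing $f_k$ by $f_k+\sum_{j\ge k}e_j$, we may assume $e_k=0$. Then $F_k=\max\{f_k,\dots,f_{k-M+1}\}$ is eventually nonincreasing, so it converges. The newest value has weight at least $\lambda$, so induction on $j$ gives $f_{k+j}\le F_k-\lambda^j(F_k-f_k)$. Thus

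$$F_{k+M-1}\le F_k-\lambda^{M-1}(F_k-f_k),$$

and $F_k-f_k\to0$. □

**Lemma 8.** *There is $\beta'<1$ such that $\theta_{k+1}\le\beta'\theta_k$ at every $h$-type iteration. Moreover, $h_k\to0$.*

*Proof.* By Lemma 6(a), $\Delta_k\ge\min\{\Delta_{\min},\gamma_0\delta_0\|c_k\|\}$. So (9) gives $\mathrm{pred}_k^c\ge\alpha h_k$, and the first claim follows from (5).

If there are infinitely many $h$-type iterations, then $h_k\le\theta_k\to0$. Otherwise (6) holds for all large $k$, and Lemma 7 gives $\gamma h_{k+1}\le R_k-f_{k+1}\to0$. □

Hence the set $\Omega$ of cluster points is a compact subset of $\mathcal M$.

**Lemma 9.** *Let $\epsilon$ and $\delta$ be as in Lemma 6(b). There is $\ell>0$ such that every sufficiently late iteration with $\|\hat g_k\|\ge\epsilon$ satisfies*

$$\Delta_k\ge\ell\theta_k^{1/4},\qquad c_k+A_k^Td_k=0,\qquad\mathrm{pred}_k^f\ge\eta\,\mathrm{pred}_k^c,\tag{14}$$

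*and $\|c_k\|/\Delta_k\to0$ along these iterations. Each of them is of one of two kinds.*

- *Short: $\Delta_k\le\delta$. Then the iteration is of $f$-type and $f_k-f_{k+1}\ge\epsilon\Delta_k/2\ge\epsilon\|d_k\|/4$.*
- *Long: $\Delta_k>\delta$. Then $\mathrm{pred}_k^f\ge\ell$ and $\|d_k\|\ge\ell$.*

*Every limit of pairs $(x_k,x_{k+1})$ along long iterations is a tangent chord.*

*Proof.* Since $\theta_k\le\theta_0$, we can choose $\ell_0>0$ such that $u_k=\ell_0\theta_k^{1/4}$ satisfies $u_k\le\min\{\delta,\Delta_{\min}\}$ and $Cu_k^4\le\theta_k$. From $h_k\le\theta_k$ we get

$$\|c_k\|/u_k\le\|c_k\|^{1/2}/\ell_0\to0.$$

For large $k$, Lemma 6(b) shows that every radius in $[\gamma_0u_k,u_k]$ is accepted. Step 5 cannot jump over this interval. Hence $\Delta_k\ge\gamma_0u_k$ and $\|c_k\|=o(\min\{1,\Delta_k\})$.

Lemma 5 now gives $c_k+A_k^Td_k=0$ and

$$\mathrm{pred}_k^f\ge\tfrac12\alpha\epsilon\min\{\epsilon,\Delta_k\}\ge\eta h_k\ge\eta\,\mathrm{pred}_k^c.$$

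The claims on long iterations follow, because $\mathrm{pred}_k^f\le C\|d_k\|$. Those on short iterations follow from (13). Passing to the limit in $c_k+A_k^Td_k=0$ gives (7). □

**Lemma 10.** *Suppose that*

$$\nabla^2c(x)[V(x),V(x)]\ne0\quad\text{for all }x\in\mathcal M^\circ.\tag{15}$$

*(a) For each $\epsilon$, if $\delta$ is small enough, the short iterations satisfy*

$$x_{k+1}=x_k-s_k(\hat g_k+o(1)),\qquad s_k=\Delta_k/\|\hat g_k\|\to0.\tag{16}$$

*(b) Let $y\in\Omega\cap\mathcal M^\circ$. Either $\varphi_t(y)\in\Omega$ for all $t\ge0$, or $(\varphi_t(y),p')$ is a tangent chord for some $t\ge0$ and $p'\in\Omega$.*

*Proof.* (a) By (12), (14) and Taylor's theorem, short iterations satisfy

$$c_{k+1}=\tfrac12\Delta_k^2\big(\nabla^2c(x_k)[V_k,V_k]+O(\delta)+o(1)\big).$$

By compactness, Lemma 8 and (15), the first term in the parentheses is bounded away from zero for large $k$ with $\|\hat g_k\|\ge\epsilon$. For small $\delta$ we obtain $\Delta_k^2\le C\|c_{k+1}\|\to0$. Now (12) gives (16).

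(b) Let $x_{k_i}\to y$, and let $\varphi_t(y)$ be defined on $[0,T]$. Choose $\epsilon$ such that $\|\hat g\|>\epsilon$ near this orbit segment. Follow the iterates from $k_i$ until an iteration is long or the sum of the $s_k$ would exceed $T$. By (16) and the discrete Gronwall inequality, these iterates stay within $o(1)$ of the corresponding points $\varphi_t(y)$.

If a long iteration comes first for infinitely many $i$, Lemma 9 gives the required chord. Otherwise $\varphi_T(y)\in\Omega$. If the latter happens for every admissible $T$, the orbit stays in the compact set $\Omega$ and so exists for all $t\ge0$. □

We now show that infinite chains are exceptional. For a closed ball $K\subset R^n$, let $\mathcal P$ be the Banach space of $C^3$ pairs $(f,c)$ on $K$.

**Lemma 11.** *Let $\Phi$ be a $C^1$ map from an open subset of $R^N\times\mathcal P$ to $R^{N'}$, where $N'>N$. For almost every problem there is no $u$ such that $\Phi(u,f,c)=0$ and the full derivative $D\Phi(u,f,c)$ is surjective.*

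*Proof.* Polynomials are dense in $\mathcal P$. So a surjective derivative is already surjective on $R^N\times\mathcal P_L$ for some $L$, where $\mathcal P_L$ consists of the polynomial pairs of degree at most $L$.

Fix $L$ and the coefficients in (8) of higher degree. The zeros at which this restricted derivative is surjective form a $C^1$ manifold of dimension less than $\dim\mathcal P_L$. Its projection to $\mathcal P_L$ is therefore null.

For fixed $L$, the exceptional set of coefficient sequences is a projection of a $\sigma$-compact set, so it is measurable. Fubini's theorem and a union over $L$ finish the proof. □

We apply this lemma to countably many systems and balls $K$. A KKT point is *nondegenerate* if the Hessian of the Lagrangian, restricted to $\ker A^T$, is nonsingular. Such a KKT point is isolated.

**Lemma 12.** *If $2m\ge n$, almost every problem has the following properties.*

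*(G$_1$) There is no infinite level chain.*

*(G$_2$) Every KKT point $z\in\mathcal M$ is nondegenerate, and $\nabla^2c(z)[v,v]\ne0$ for all nonzero $v\in\ker A(z)^T$.*

*If $2m\ge n+2$, almost every problem also has the following properties.*

*(G$_3$) Condition (15) holds.*

*(G$_4$) There is no infinite chain.*

*Proof.* (G$_1$) An infinite level chain contains either $N=m+2$ consecutive distinct points or a cycle of $N\ge2$ distinct points. These give $Nn$ unknowns.

In the first case, feasibility, tangency and equality of the objective values give $Nm+(N-1)(m+1)>Nn$ equations. In the second they give $2Nm+N-1>Nn$ equations. The values of $f$, $c$ and $A$ at distinct points can be varied independently, so Lemma 11 applies.

(G$_2$) In the unknowns $(x,y,v)\in R^{2n+m}$, consider the $n+2m+1$ equations

$$\|v\|^2=1,\qquad c(x)=0,\qquad A(x)^Tv=0,\qquad g(x)+A(x)y=0.$$

Degeneracy adds $m$ unknowns $w$ and the $n$ equations $\nabla^2(f+y^Tc)(x)v+A(x)w=0$. Failure of the second property adds instead the $m$ equations $\nabla^2c(x)[v,v]=0$.

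Both systems have more equations than unknowns. Varying in turn $v$, $c(x)$, $A(x)$, $g(x)$ and the second derivatives at $x$ gives a block triangular derivative with surjective diagonal blocks.

(G$_3$) The system $c(x)=0$, $\nabla^2c(x)[V,V]=0$ has $2m>n$ equations. Its derivative is surjective, as we see by varying $c(x)$ and $\nabla^2c(x)$.

(G$_4$) An infinite chain contains either consecutive distinct points $p_1,\dots,p_{N+1}$ with $N=r+1$, or consecutive distinct points $p_1,\dots,p_N$ with $N\ge1$ and $p_{N+1}=p_1$. The points and times solve the feasibility equations $c(p_j)=0$ and

$$A(p_j)^T\big(\varphi_{-t_j}(p_{j+1})-p_j\big)=0,\qquad j=1,\dots,N.\tag{17}$$

This system is $C^1$ in the points, the times and the problem. The equations outnumber the unknowns by $N(m-r-1)-r$ in the first case and by $N(m-r-1)$ in the second. Both numbers are positive, since $m\ge r+2$.

The feasibility equations are independent in the points. For (17), we must tilt a tangent space while hardly moving the flow. Fix $j$ and $b\in R^m$. Take a smooth compactly supported $\psi$ with $\psi(0)=0$ and $\nabla\psi(0)^T(p_j'-p_j)=1$, and vary $c$ in the direction

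$$\dot c_s(x)=s\,\psi\big((x-p_j)/s\big)\,b.\tag{18}$$

For small $s$ this vanishes at every $p_i$. The resulting variation of $\hat g$ is bounded uniformly in $s$ and is supported within $O(s)$ of $p_j$.

Each orbit segment meets $p_j$ at most once, because $f$ strictly decreases along nonconstant orbits. So the time it spends in the support tends to zero. By the variational equation, the variation of its endpoint tends to zero too.

Hence the derivative of the system in the direction (18) tends to the vector with $b$ in the $j$th equation (17) and zeros elsewhere. The range of the derivative is closed, so it contains all these vectors. The derivative is therefore surjective, and Lemma 11 applies. □

**Theorem 13.** *Every infinite run satisfying (A$_1$)–(A$_4$) has a KKT cluster point in each of the following cases:*

1. *$\xi_0>0$, for every problem;*
2. *$\xi_0=0$ and $2m\ge n$, for almost every problem;*
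3. *$-\infty\le\xi_0<0$ and $2m\ge n+2$, for almost every problem.*

*Proof.* Suppose that $\Omega\subset\mathcal M^\circ$. Then $\|\hat g_k\|\ge\epsilon$ for some $\epsilon>0$ and all large $k$. There are infinitely many long iterations. Otherwise $\theta_k$ would eventually be constant, and Lemma 9 would give $f_k\to-\infty$.

If $\xi_0\ge0$, then (14) shows that (2) holds for large $k$, with a nonnegative right side. By Lemma 7, $\{f_k\}$ converges and $\mathrm{rared}_k^f\to0$.

*Case 1.* Long iterations have $\mathrm{rared}_k^f\ge\rho\min\{\ell,\xi_0\}>0$, a contradiction.

*Case 2.* Let $x_{k_i}\to p\in\Omega$, and let $l_i\ge k_i$ be the next long iteration. By Lemma 9,

$$\|x_{l_i}-x_{k_i}\|\le\frac4\epsilon(f_{k_i}-f_{l_i})\to0.$$

So there is a tangent chord $(p,p')$ with $p'\in\Omega$. Since $f$ is constant on $\Omega$, repeating this gives an infinite level chain, contrary to (G$_1$).

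*Case 3.* By (G$_3$), Lemma 10(b) applies. No orbit stays in $\Omega$ forever, because $f$ would decrease along it at rate at least $\epsilon^2$. So every point of $\Omega$ flows to the start of a chord that ends in $\Omega$. This gives an infinite chain, contrary to (G$_4$). □

Case 1 is the expected counterpart of [11, Theorem 13] and is included for comparison.

To prove convergence of the whole sequence, we must also exclude repeated excursions between saddle points. For a nondegenerate KKT point $z$, let $\operatorname{ind}z$ be the number of negative eigenvalues of the reduced Hessian of the Lagrangian. Let $W^s(z)$ and $W^u(z)$ be the sets of points of $\mathcal M$ whose orbits tend to $z$ as $t\to+\infty$ and $t\to-\infty$, respectively.

We use the stable manifold theorem with parameters (see [17]), applied in local graph coordinates on $\mathcal M$. It states that the local stable and unstable manifolds are cut out of $\mathcal M$ by $\operatorname{ind}z$ and $r-\operatorname{ind}z$ independent equations, respectively. These equations are jointly $C^1$ in the point and the problem.

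**Lemma 14.** *If $2m\ge n+2$, almost every problem has the following property. Let $z,z'\in\mathcal M$ be KKT points. Suppose that a nonconstant orbit runs from $z$ to $z'$, or that a finite chain has $p_1\in W^u(z)$ and $p_N'\in W^s(z')$. Then $\operatorname{ind}z'<\operatorname{ind}z$.*

*Proof.* Assume (G$_2$) and (G$_4$), and suppose that $i'=\operatorname{ind}z'\ge i=\operatorname{ind}z$. Express $y\in W^u(z)$ by applying the local equations to $\varphi_{-T}(y)$ for a large integer $T$. Express $y\in W^s(z')$ in the same way, using $\varphi_T(y)$. By separability, countably many local descriptions suffice.

*Case 1: a chain of $N\ge1$ chords.* The points $p_j$ are distinct, since a repetition would give an infinite chain. The unknowns are $p_1,\dots,p_N,p_N'$ and $t_1,\dots,t_{N-1}$. There are $(N+1)m$ feasibility equations, $r-i+i'$ equations at the two ends, and $Nm$ chord equations. The equations outnumber the unknowns by

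$$N(m-r-1)+1+i'-i>0.$$

The feasibility and end equations are independent in the points. Choose $T$ so large that the closures of the two orbit tails, beyond times $-T$ and $T$, contain no $p_j$. For small $s$, the variations (18) leave these tails unchanged. They affect the end equations only through finite orbit segments, and so by $o(1)$. As in the proof of (G$_4$), the derivative is surjective.

*Case 2: an orbit.* Take as unknown a point $y$ of the orbit, restricted to a rational affine hyperplane transversal to the flow. There are $n-1$ unknowns and $m+(r-i)+i'\ge n$ equations. The first two groups of equations are independent in $y$, since $W^u(z)$ is transversal to the hyperplane.

Let $y'=\varphi_1(y)$ and $T>1$, and let $v\in\ker A(y')^T$ be orthogonal to $\hat g(y')$. Vary $f$ in the direction $\psi((x-y')/s)$. Here $\psi(u)=(v^Tu)\chi(u)$, where $\chi\ge0$ is a smooth bump function with $\chi(0)>0$. For small $s$, this does not affect the first two groups.

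Along the orbit, inside the support, we have $v^T(x-y')=O(s^2)$. Hence the time integral of the variation of $\hat g$ tends to a positive multiple of $v$. The variation of $\varphi_T(y)$ therefore tends to a nonzero multiple of $D\varphi_{T-1}(y')v$. These vectors, together with the flow direction, span the tangent space of $\mathcal M$. Since the flow direction is tangent to $W^s(z')$, the derivative is surjective.

In both cases Lemma 11 excludes the configuration. □

**Theorem 15.** *Let $\xi_0=0$ and $2m\ge n$, or let $-\infty\le\xi_0<0$ and $2m\ge n+2$. For almost every problem, every infinite run satisfying (A$_1$)–(A$_5$) converges to a KKT point.*

*Proof.* By Theorem 13, we can choose a KKT point $z\in\Omega$ of least index. Strong convexity of (4) gives

$$q_k(d_k^n)-q_k(d_k)\ge\tfrac12\alpha_0\|d_k^t\|^2.\tag{19}$$

The left side is at most $(\|\hat g_k\|+C\|c_k\|)\|d_k^t\|$. Thus there is a constant $C_1$ such that $\|d_k\|\le C_1\|x_k-z\|$ for $x_k$ near $z$.

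Suppose that $x_k\not\to z$, and let $B_b$ denote the closed ball of radius $b$ about $z$. Fix $b$ so small that

- infinitely many iterates lie outside $B_b$;
- $A$ has rank $m$ on $B_b$, and $z$ is the only KKT point there;
- no tangent chord has both ends in $B_{(1+C_1)b}$.

The last requirement can be met by (G$_2$). Indeed, the directions of chords shrinking to $z$ would accumulate at a unit vector $v$ with $A(z)^Tv=0$ and $\nabla^2c(z)[v,v]=0$.

For each $e\in(0,b)$, late iterates in $B_b\setminus B_e$ have $\|\hat g_k\|\ge\epsilon$ for some $\epsilon>0$. By Lemma 9, all sufficiently late iterations starting there are short. Choose a sequence of passages that start at iterates tending to $z$ and end on first leaving $B_b$.

*Case 1: $\xi_0=0$.* We have $f_{k+1}\le R_k$ unless iteration $k$ is of $h$-type and $\mathrm{pred}_k^f<\eta\,\mathrm{pred}_k^c$. In that event, (19) gives $\|d_k\|^2\le C\|c_k\|$. Then (10) and (11) give $f_{k+1}\le f_k+C\sqrt{\theta_k}$. These errors are summable by Lemma 8, so $\{f_k\}$ converges by Lemma 7.

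Take $e=b/(2+2C_1)$. In each late passage, the iterate following the last visit to $B_e$ lies in $B_{b/2}$. From there the run travels at least $b/2$ by short iterations, and so lowers $f$ by at least $\epsilon b/8$. This is a contradiction.

*Case 2: $\xi_0<0$.* By (16), the ends of the passages converge along a subsequence to some $y\in\Omega\cap\partial B_b$. Fix a small $e$, and consider the part of each passage after its last visit to $B_e$. It consists of short iterations. The sum of their $s_k$ is bounded, because each lowers $f$ by at least $\epsilon^2s_k/2$.

By (16), a subsequence of these parts converges to an orbit segment in $B_b$ that joins a point of $B_{(1+C_1)e}$ to $y$. As $e\to0$, the durations of these segments tend to infinity, since $z$ is an equilibrium. So the whole backward orbit of $y$ lies in $B_b$, and hence $y\in W^u(z)\setminus\{z\}$.

Apply Lemma 10(b) repeatedly, starting from $y$. By (G$_4$), only finitely many chords occur. We therefore reach either a KKT point $z'\in\Omega$ or an orbit that stays in $\Omega$. Such an orbit converges to a KKT point $z'\in\Omega$, because KKT points are isolated. Lemma 14 gives $\operatorname{ind}z'<\operatorname{ind}z$, contrary to the choice of $z$. □

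## 5. Sharpness of the Thresholds

In this section the constants of Algorithm 2, including $\theta_0$, are arbitrary and fixed. So are the weights and the rule for the first radius of each iteration. Functions given on a compact set are extended to $R^n$ by cutoff functions. Put

$$G(x,y)=c(x)+A(x)^T(y-x).$$

**Lemma 16.** *Suppose that $G(x_k,x_k+d)=0$, $\|d\|\le\Delta_{\min}$ and $g_k^Td<0$. Then*

$$H_k=I-\frac{dd^T}{\|d\|^2}-\frac{g_kg_k^T}{g_k^Td}\tag{20}$$

*is positive definite, and with this matrix the first trial step is $d$.*

*Proof.* The matrix is the sum of two positive semidefinite matrices whose kernels meet only in $0$. Also $H_kd=-g_k$, so $d$ minimizes $q_k$ over $R^n$. The components of $d$ in the range of $A_k$ and in $\ker A_k^T$ have norm at most $\Delta_{\min}$. Hence they solve (3) and (4). □

By continuity, the matrices (20) satisfy (A$_3$) and (A$_5$) when $g_k$ is bounded and $g_k^Td$ is bounded away from zero.

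**Theorem 17.** *Let $\xi_0=0$ and $2m<n$. There are a compact set $X$ and a nonempty set of problems, open in the $C^1(X)$ norm, each of which has an infinite run satisfying (A$_1$)–(A$_5$) with no KKT cluster point. All iterates are feasible and $\{f_k\}$ is strictly decreasing.*

*Proof.* Write $x=(t,u,w,x')\in R\times R^m\times R^m\times R^{n-2m-1}$ and put $a=\Delta_{\min}/4$. Let $B_\pm$ be the closed balls of radius $a/4$ about $(\pm a,0,0,0)$, and let $X=B_+\cup B_-$. Define

$$(f^0,c^0)=(t-a,\ u)\ \text{ on }B_+,\qquad(f^0,c^0)=(-t-a,\ w)\ \text{ on }B_-.$$

For $x$ in one ball, consider the map $y\mapsto(c(y),G(x,y),f(y))$ on the slice $x'=0$ of the other ball. For $(f^0,c^0)$, it is an isometry onto the ball of radius $a/4$ about the origin of $R^{2m+1}$. For all problems sufficiently close in $C^1(X)$, it differs from this isometry by at most $a/8$, uniformly in $x$. By Brouwer's theorem, it takes every value of norm at most $a/8$.

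We can therefore choose points $x_k$, alternately in $B_+$ and $B_-$, such that

$$c_k=0,\qquad G(x_k,x_{k+1})=0,\qquad f_k=2^{-k}a/8.$$

The steps satisfy $\|d_k\|\le5a/2<\Delta_{\min}$, and $g_k^Td_k\le-a$ for problems close enough to $(f^0,c^0)$. By Lemma 16 they are first trial steps.

They satisfy (6). They also satisfy (2), because $\mathrm{pred}_k^c=0<\mathrm{rared}_k^f$. So they are accepted. Finally, $\|\hat g_k\|\ge-g_k^Td_k/\|d_k\|\ge2/5$ for all $k$. □

For $\xi_0<0$ we construct a run that descends slowly along a loop and then jumps back to its beginning.

**Theorem 18.** *Let $-\infty\le\xi_0<0$ and $2m\le n+1$. There are a compact set $X$ and a nonempty set of problems, open in the $C^2(X)$ norm, each of which has an infinite run satisfying (A$_1$)–(A$_5$) with no KKT cluster point.*

*Proof. The base problem.* With $a=\Delta_{\min}/(4\pi)$, consider the plane arc

$$\Gamma(s)=a(2\sin s-s,\ -2\cos s),\qquad0\le s\le2\pi.$$

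Its curvature is nonzero, since $\det(\Gamma',\Gamma'')=a^2(4-2\cos s)>0$. It is embedded, since a double point would require $2\sin s=s-\pi$ for some $s\in[0,\pi)$. Moreover,

$$\Gamma(0)=\Gamma(2\pi)+2\pi\Gamma'(2\pi).\tag{21}$$

Extend the arc slightly. Near it, use coordinates $(s,\nu)$, where $\nu$ is the signed distance along the unit normal $\mathbf n(s)$.

Denote the other coordinates of $R^n$ by $x'\in R^{r-1}$ and $w\in R^{m-1}$. Since $m-1\le r$, we can split $(s,x')=(u,v)$ with $u\in R^{m-1}$ and $v\in R^{r-m+1}$; blocks may be empty. Let $\psi$ be a smooth function equal to $1$ near $0$ and to $0$ near $2\pi$. Choose $\mu>0$ with $2\pi\mu<-\rho\xi_0$, and define

$$f^0=-\mu s,\qquad c^0=(\nu,\ w-\psi(s)u).$$

The Jacobian has rank $m$. The feasible points with $x'=0$ form a curve $\Lambda$, running from $p'=(\Gamma(0),0,0)$ to $p=(\Gamma(2\pi),0,0)$ and slightly beyond both ends.

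Changing the signs of $x'$ and $w_2,\dots,w_{m-1}$ is an isometry that preserves $f^0$ and the feasible set. Its feasible fixed points form $\Lambda$. Hence the field $V^0$ of the base problem is tangent to $\Lambda$, in the direction of increasing $s$. Since $\Gamma$ has nonzero curvature,

$$\kappa(x)=\tfrac12\|\nabla^2c^0(x)[V^0(x),V^0(x)]\|$$

is positive on $\Lambda$. Let $X$ be a compact neighborhood of the arc from $p'$ to $p$ on which $V^0$ is defined and $\kappa>0$.

Consider any problem within $\omega$ of $(f^0,c^0)$ in $C^2(X)$. Below, $o(1)$ denotes a quantity tending to zero with $\omega$, uniformly in the problem and the iteration. We fix a sufficiently small $\omega$ at the end.

*The landing point.* Let $B\subset X$ be a small closed ball about $p$ on which $\psi=0$. For $x\in B$ and $y$ near $p'$, consider the $n$ equations

$$c(y)=0,\qquad G_i(x,y)=0\quad(2\le i\le m),\qquad v(y)=0.$$

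For the base problem they read $\nu=0$, $w-u=0$, $w=0$, $v=0$. They do not depend on $x$, and $p'$ is a nonsingular solution. For small $\omega$, the implicit function theorem gives a solution $Y(x)=p'+o(1)$, continuous on $B$.

Put $\zeta(x)=G_1(x,Y(x))$. Then $\zeta=\zeta^0+o(1)$, where on $\Lambda\cap B$

$$\zeta^0=\mathbf n(s)^T(\Gamma(0)-\Gamma(s)).$$

By (21) and the nonzero curvature, this has a simple zero at $s=2\pi$.

Let $\bar x(t)$ solve $\dot x=V^0/\sqrt\kappa$ with $\bar x(0)=p'$, and let $\bar x(T)=p$. Fix $\delta\in(0,T)$, independently of $\omega$, so small that

- $\bar x([T-\delta,T+\delta])$ lies in the interior of $B$;
- $\zeta^0$ has opposite signs at $\bar x(T-\delta)$ and $\bar x(T+\delta)$;
- $(1-\delta/T)^2>\gamma_1$.

*The descent.* The run consists of laps, each starting at a feasible point of $Y(B)$. The first starts at $Y(p)$. If $\theta$ is the current bound, put

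$$\vartheta=\min\{\theta,\omega^8\},\qquad N=\big\lceil T\gamma_1^{-1/2}\vartheta^{-1/4}\big\rceil.$$

For $\tau\in[(T-\delta)/N,(T+\delta)/N]$ and small $\omega$, we have $\tau=O(\omega^2)$, and

$$\tau^2/\sqrt\vartheta\ \text{ lies in a fixed compact subinterval of }(\gamma_1^2,1).\tag{22}$$

From the start of the lap, take $N$ steps of the form

$$d=-A(A^TA)^{-1}c+\Delta^*V,\qquad\Delta^*=\tau/\sqrt\kappa,\tag{23}$$

with all functions evaluated at the current point $x$. Induction and Taylor's theorem give

$$\|c(x+d)\|=(1+o(1))\tau^2,\qquad d=\tau\big(V^0(x)/\sqrt{\kappa(x)}+o(1)\big).\tag{24}$$

By the discrete Gronwall inequality, the $j$th point is $\bar x(j\tau)+o(1)$, and in particular it stays in $X$. The $N$th point lies in $B$ and depends continuously on $\tau$. The values of $\zeta$ there have opposite signs for the two extreme values of $\tau$. Fix $\tau$ so that $\zeta$ vanishes at the $N$th point.

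*The algorithm can generate these steps.* If $H_k=bI$ with $b>0$, the solution of (4) is $\min\{\Delta,\|\hat g_k\|/b\}V_k$.

If $\theta>\omega^8$, take $b=\|\hat g_k\|/\Delta^*$, which is of order $\omega^{-2}$. Then (23) is the first trial step.

If $\theta\le\omega^8$, take $b=1/\omega$. The intervals $[\gamma_0^j,\gamma_1^j]$ cover all sufficiently small positive numbers, so Step 5 can reduce the first radius to exactly $\Delta^*$. Each earlier trial step has a tangential component of length $t$ with $\Delta^*/\gamma_1\le t\le\omega\|\hat g_k\|$. By (22), its constraint norm is

$$(1+o(1))\kappa t^2\ge(1+o(1))\tau^2/\gamma_1^2>\sqrt\theta,$$

so it is indeed rejected. At the radius $\Delta^*$, the trial step is (23).

In both cases, (22) and (24) give $h(x+d)<\theta$. Also

$$\mathrm{ared}_k^f=(1+o(1))\|\hat g_k\|\Delta^*,\qquad\mathrm{pred}_k^f\le(1+o(1))\|\hat g_k\|\Delta^*,$$

while $h(x+d)=O(\tau^4)$. Hence (2) and (6) hold. The step is accepted and $\theta$ is unchanged.

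*The jump.* At the $N$th point $x$ we have $G(x,Y(x))=0$. The step $d=Y(x)-x$ satisfies

$$\|d\|\le\Delta_{\min}/2+\|x-p\|+o(1),\qquad g(x)^Td=-2\pi\mu+O(\|x-p\|)+o(1).$$

Since $p$ is a simple zero of $\zeta^0$ on $\Lambda$, it is the only zero on $\Lambda\cap B$ when $B$ is small. Hence $x=p+o(1)$, and Lemma 16 makes $d$ the first trial step.

As $h(Y(x))=0$, the point $Y(x)$ is acceptable to the filter. Finally, $\mathrm{pred}_k^c=o(1)$, so

$$\mathrm{rared}_k^f\ge f(x)-f(Y(x))=-2\pi\mu+o(1)>\rho(\mathrm{pred}_k^c+\xi_0).$$

Thus (2) holds, the jump is accepted, and a new lap begins at $Y(x)$.

For a fixed small $\omega$, the run stays in $X$ and its matrices satisfy (A$_3$) and (A$_5$). Since $\|\hat g\|$ is bounded away from zero on $X$, no cluster point is a KKT point. □

**Remark 19.** Theorems 13, 17 and 18 show that both thresholds are necessary and sufficient for Algorithm 2. The counterexamples use the freedom in the choice of $H_k$ and of the reduced radii, so they make no claim about a particular update such as BFGS. The positive result for $\xi_0<0$ uses the exact solution of (4), through (12). We do not claim it for steps that only achieve a fraction of the Cauchy decrease.
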